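# The copy cost of re-uploading quantum data: optimal approximation rates with one signal qubit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cha, Park, and Lee showed that one qubit, coupled in turn to fresh copies of an $n$-qubit state, can approximate every continuous function of that state. Their theorem does not bound the number of copies. We bound it for every continuous function in terms of the modulus of continuity, keeping their gates and their bound on the readout observable. For Hölder functions of exponent $s\in(0,1]$ on states of fixed dimension $d=2^n\ge4$, we prove that $\varepsilon^{-(2d^2-3)/s}$ copies per run are sufficient for uniform error $\varepsilon$, and necessary in the worst case, up to logarithmic factors. This exponent is almost twice the one given by parameter counting. For $d=2$ we place the exponent between $5/s$ and $6/s$. The lower bound extends to all layers that act unitally on the signal qubit.

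## 1 Introduction

Many models in quantum machine learning represent a function as an expectation value of a parameterized circuit. Data re-uploading makes such models expressive by feeding in the input repeatedly [1]. For classical inputs, one qubit is then enough for universal approximation [2, 3]. Quantitative results include error bounds for multi-qubit circuits [4, 5], the depth needed to replace tunable encodings by fixed ones [6], and limitations caused by restricting the trainable gates [7]. These works use the coordinates of the input as gate parameters.

When the input is an unknown quantum state, its coordinates are accessible only through copies. Cha, Park, and Lee [8, Theorem 2] proved that one signal qubit remains universal in this setting, with a readout observable whose norm is at most half the oscillation of the target. They simulate a classical re-uploading circuit by weak interactions with the copies, and they leave the cost of universality open. For a circuit of total rotation angle $T$, their simulation bound requires order $T^2/\varepsilon$ copies. Consider a Hölder function of the $m=d^2-1$ Bloch coordinates. Even given a classical circuit with only one unit rotation per Fourier coefficient, this route costs $\varepsilon^{-2m/s-1}$ copies.

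Several neighboring questions have been studied. Polynomial functionals of a state can be estimated by joint measurements on several copies [9, 10, 11], and Bernstein approximants can be evaluated on a register that grows with the degree [12]. Aaronson and Drucker [13] used small coin-controlled rotations to detect tiny changes in a bias with constant quantum memory. On the side of lower bounds, processes with $L$ transitions and fixed memory have metric entropy $O(L\log(L/\varepsilon))$ (see [14]). Comparing this with the entropy of a Hölder ball [15] shows that about $\varepsilon^{-m/s}$ copies are necessary. We know of no earlier approximation rate for the model of [8], and of no stronger lower bound.

We prove that $O(K^{2m-1}\log K)$ copies approximate any continuous function to within a constant times its modulus of continuity at scale $1/K$, whenever the input has at least two qubits. We also prove that the exponent $2m-1$ cannot be lowered. For single-qubit inputs the lower bound is unchanged, but our upper bound is larger by a factor $K$.

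Both bounds come from the dephasing that accompanies each upload. Our circuit processes the state space one thin slab at a time, so that any given input is sensitive to dephasing during only a small part of the run. The lower bound uses an isoperimetric argument to show that no other schedule is substantially cheaper.

## 2 Notations

Fix $n\ge1$, $d=2^n$, and $m=d^2-1$. Let $W_1,\dots,W_m$ be the nonidentity $n$-qubit Pauli operators. We identify a state $\rho$ with the vector $\lambda$ of coordinates $\lambda_\alpha=\operatorname{tr}(\rho W_\alpha)$. These vectors form a compact convex set $\Lambda_d\subset[-1,1]^m$, which contains the coordinate unit vectors and their negatives. For continuous $F:\Lambda_d\to\mathbb R$, put
$$\operatorname{osc}F=\max F-\min F,\qquad \omega_F(t)=\max_{\|\lambda-\lambda'\|_\infty\le t}|F(\lambda)-F(\lambda')|.$$

A Bloch vector of the signal qubit is written $(w,z)\in\mathbb C\times\mathbb R=\mathbb R^3$, and $\mathbf e=(0,1)$ represents $|0\rangle$. The rotations about the $y$ and $z$ axes are $R_y(\varphi),R_z(\varphi)\in\mathrm{SO}(3)$. We use $|\cdot|$, $\|\cdot\|$, and $\|\cdot\|_\infty$ for the Euclidean, operator, and uniform norms.

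A trigonometric polynomial has *degree* $B$ if each coordinate of each frequency lies in $\{-B,\dots,B\}$. Constants in $O(\cdot)$ and $\lesssim$ may depend on $n$ and on the fixed parameters $s,\gamma,q$ introduced below. They never depend on $F$, $K$, or $\varepsilon$.

## 3 Main results

We work in the model of [8, Theorem 2]. The signal qubit starts in $|0\rangle$. A circuit applies single-qubit gates to it, together with upload gates
$$U_{\alpha,i}(\theta)=\exp\bigl(-\mathrm i\theta\,\sigma^{(i)}\otimes W_\alpha\bigr),$$
where $\sigma^{(1)},\sigma^{(2)},\sigma^{(3)}$ are the Pauli matrices. Each upload consumes a fresh copy of $\rho$, which is then discarded. The output is
$$h(\lambda)=b+\operatorname{tr}\bigl(O_{\rm out}\,\tau^{\rm out}(\lambda)\bigr),$$
where $\tau^{\rm out}$ is the final signal state, $O_{\rm out}$ is a traceless observable, and $b\in\mathbb R$.

Let $E_L(F)$ be the infimum of $\|h-F\|_\infty$ over circuits with at most $L$ uploads and
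$$\|O_{\rm out}\|\le\tfrac12\operatorname{osc}F.\tag{1}$$
The universality theorem of [8] says that $E_L(F)\to0$. We determine how fast.

### 3.1 Re-uploading a single coordinate

Once the copy is discarded, $U_{\alpha,3}(\theta/2)$ applies $R_z(\pm\theta)$ with probabilities $(1\pm\lambda_\alpha)/2$. Its action is therefore
$$(w,z)\longmapsto\bigl((\cos\theta+\mathrm i\lambda_\alpha\sin\theta)\,w,\ z\bigr).\tag{2}$$
The multiplier is $\mathbb E\,e^{\mathrm i\theta\xi}$ for a random sign $\xi$ of mean $\lambda_\alpha$. Taylor expansion about the mean shows that it is within $\theta^2/2$ of $e^{\mathrm i\theta\lambda_\alpha}$.

Call a rotation $R_z(\pm\lambda_\alpha)$ a *step*. As in [8], we simulate a step by $\nu$ uploads with $\theta=\pm1/\nu$. The resulting multiplier of $w$ is wrong by at most $\delta=1/\nu$, which we call the *damping* of the step. The coordinate $z$ suffers no error.

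A *program* is a finite sequence of steps and input-independent rotations. Its *length* is the number of steps. To exploit the absence of error in $z$, define
$$\operatorname{tilt}(R)=|R\mathbf e-\mathbf e|,\qquad R\in\mathrm{SO}(3).$$
Tilt is subadditive under products, is invariant under inversion, and vanishes on steps.

Fix an input and cut the program at any position. For a step $i$ before the cut, let $t_i$ be the tilt of the product of everything preceding that step. For a step after the cut, let $t_i$ be the tilt of the product of everything following it. With $\delta_i$ the damping of step $i$, set
$$S_1=\sum_i\delta_it_i,\qquad S_2=\sum_i\delta_it_i^2.$$

**Lemma 1.** *If the program has product $R$, the final $z$-coordinate of the simulating circuit satisfies*
$$|z-\mathbf e\cdot R\mathbf e|\le S_2+S_1^2+S_1\operatorname{tilt}(R).$$

*Proof.* See Appendix A. ∎

The cut is used only in the analysis, so it may depend on the input.

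### 3.2 Re-uploading a trigonometric polynomial

We next build rotations by more general angles while keeping the tilt small. The method is to walk through frequency space and apply a small rotation at each frequency, an idea from pulse design in magnetic resonance [16].

For $c\in\mathbb C$, let $\Omega(c)$ be the antisymmetric map $(w,z)\mapsto(cz,-\operatorname{Re}(\bar cw))$. It is real-linear in $c$ and has norm $|c|$. For real $\varphi$ and $\theta$,
$$e^{\Omega(\varphi)}=R_y(\varphi),\qquad R_z(\theta)\,\Omega(c)\,R_z(-\theta)=\Omega(e^{\mathrm i\theta}c).\tag{3}$$

We use Suzuki's product formulas in the following form [17, 18]. For each integer $q\ge2$ there are real numbers $\tau_1,\dots,\tau_\Upsilon$, depending only on $q$, such that all real antisymmetric matrices $H_1,\dots,H_N$ satisfy
$$\Bigl\|e^{\sum_iH_i}-\prod_{v=1}^{\Upsilon}\prod_ie^{\tau_vH_i}\Bigr\|\le C_q\Bigl(\sum_i\|H_i\|\Bigr)^q.\tag{4}$$
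Each inner product runs in increasing or decreasing order of $i$.

A *piece* of degree $B$ is a function $p=\operatorname{Re}\sum_{k\in\ell}c_ke^{\mathrm ik\cdot\lambda}$, where $\ell\subset\{-B,\dots,B\}^m$ lies on a line parallel to a coordinate axis. Its *weight* is $\sum_k|c_k|$.

Write $\Omega(p)$ as the sum of the terms $\Omega(c_ke^{\mathrm ik\cdot\lambda}/2)$, ordered along $\ell$, followed by the terms $\Omega(\bar c_ke^{-\mathrm ik\cdot\lambda}/2)$, ordered along $-\ell$. Apply (4). By (3), each factor has the form
$$R_z(k\cdot\lambda)\,e^{\Omega(c)}\,R_z(-k\cdot\lambda)$$
with constant $c$. Adjacent $z$-rotations with frequencies $k$ and $k'$ merge into $\|k-k'\|_1$ steps, so each inner product has length $O(B)$. The angles of the constant rotations add up to at most a constant times the weight. This proves the next lemma.

**Lemma 2.** *For a piece $p$ of degree $B\ge1$ and weight at most $A$, there is a program of length $O(B)$ whose product is uniformly within $O(A^q)$ of $R_y(p)$. Every segment of this program has tilt $O(A)$.*

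A general polynomial can be divided into light pieces with small partial sums.

**Lemma 3.** *Let $K\ge2$, and let $p$ be a real trigonometric polynomial of degree $1\le B\le K$ in $r$ variables, where $3\le r\le m$ and $\|p\|_\infty\le a$. Let $N$ be an integer with $2(2B+1)^{r-1}\le N\lesssim B^{r-1}$. Then $p$ is a sum of $N$ pieces of degree $B$ and weight at most $A=a(2B+1)^{1-r/2}$. They can be ordered so that every sum of $N'$ consecutive pieces has uniform norm*
$$O\Bigl(a\sqrt{(N'/N)\log K}+A\log K\Bigr).$$

*Proof.* See Appendix B. ∎

### 3.3 Re-uploading for an arbitrary continuous function

Put
$$\mu=\begin{cases}2m-1,&n\ge2,\\ 6,&n=1.\end{cases}$$
Combining the three lemmas gives a circuit that handles polynomials at several scales at once. Its error is smaller at the coarse scales, where the amplitudes will be large.

**Proposition 1.** *Let $K\ge2$ and $J\ge0$ be integers with $4^J\le4K$. For $0\le j\le J$, let $\varphi_j$ be a real trigonometric polynomial of degree $B_j=\lceil K/2^j\rceil$ with $\|\varphi_j\|_\infty\le a_j\lesssim1$.*

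*(a) Some circuit with $O(K^\mu\log K)$ uploads has a final $z$-coordinate satisfying, on $\Lambda_d$,*
$$\Bigl|z-\cos\sum_j\varphi_j\Bigr|\lesssim\sum_j8^{-j}a_j+K^{-2}.$$

*(b) For each $j$, some circuit with $O(8^{-j}K^\mu\log K)$ uploads satisfies, on $\Lambda_d$,*
$$|z-\cos\varphi_j|\lesssim8^{-j}a_j^2+K^{-2}.$$

*Proof.* See Appendix C. ∎

Condition (1) forces the normalized target $f$ to reach $\pm1$, where $\arccos$ is not Lipschitz. We avoid this singularity through the factorization
$$f=e^{-u}\cos\varphi,\qquad \varphi=\frac\pi2(1-f),\qquad u=\log\frac{\sin(\pi f/2)}{f}\in\Bigl[0,\log\frac\pi2\Bigr].\tag{5}$$
Both $\varphi$ and $u$ are smooth functions of $f\in[-1,1]$. Part (a) produces $\cos\varphi$, and a product of circuits from part (b) produces $e^{-u}$.

**Theorem 1 (Rate of quantum data re-uploading).** *For every $n\ge1$ there is a constant $C_n$ with the following property. For every continuous $F:\Lambda_d\to\mathbb R$ and every integer $K\ge2$, some circuit with at most $C_nK^\mu\log K$ uploads and readout $O_{\rm out}=\frac12(\operatorname{osc}F)\,\sigma^{(3)}$ satisfies*
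$$\|h-F\|_\infty\le C_n\,\omega_F(1/K).$$

*Proof.* See Appendix D. ∎

Letting $K\to\infty$ recovers the universality statement of [8], including (1).

### 3.4 Optimality of the number of copies

The lower bound holds in a larger model. A *unital layer* is any operation on the signal qubit and one fresh copy whose induced channel on the signal qubit is unital for every $\rho$. Examples are all gates $\sum_xV_x\otimes\Pi_x$, where the $V_x$ are unitaries and $\{\Pi_x\}$ is a projective measurement on the copy. These include the upload gates above and the controlled gates in the single-parameter constructions of [8].

**Theorem 2 (Lower bound for unital layers).** *Let $n\ge1$ and $0<\gamma<1$. Put $Q=[0,\frac1{2m}]^m\subset\Lambda_d$ and $\eta=\min\{\gamma/4,\,2^{-m}/9\}$. For every integer $K\ge2$ there is an $O(K)$-Lipschitz function $F_K:\Lambda_d\to[-1,1]$, taking both values $\pm1$ on $Q$, with the following property. If a circuit of $L$ unital layers has $|b|\le1-\gamma$, $\|O_{\rm out}\|\le K$, and $|h-F_K|\le\eta$ on $Q$, then*
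$$L\gtrsim\frac{K^{2m-1}}{(\log K)^{2m+3}}.$$

*Proof.* See Appendix E. ∎

For $0<s\le1$, let $L_s(\varepsilon)$ be the least $L$ such that $E_L(F)\le\varepsilon$ for every $F$ with $\omega_F(t)\le t^s$ for all $t$.

**Corollary 1 (Copy complexity of Hölder functions).** *For $n\ge2$ and all sufficiently small $\varepsilon$,*
$$\frac{\varepsilon^{-(2d^2-3)/s}}{\log^{2d^2+1}(1/\varepsilon)}\ \lesssim\ L_s(\varepsilon)\ \lesssim\ \varepsilon^{-(2d^2-3)/s}\log(1/\varepsilon).$$
*For $n=1$ the same lower bound holds, and $L_s(\varepsilon)\lesssim\varepsilon^{-6/s}\log(1/\varepsilon)$.*

*Proof.* For the upper bounds, take $K=\lceil(C_n/\varepsilon)^{1/s}\rceil$ in Theorem 1.

For the lower bound, note that $\omega_{F_K}(t)\lesssim\min\{1,Kt\}\le(Kt)^s$. Hence $F=cK^{-s}F_K$ is in the Hölder class for a small constant $c>0$. Choose the largest $K$ with $c\eta K^{-s}>\varepsilon$. If $E_L(F)\le\varepsilon$, rescaling the readout gives a circuit with $\|O_{\rm out}\|\le1$ and $\|h-F_K\|_\infty\le\eta$. Since $F_K$ takes both values $\pm1$,
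$$|b|\le\|O_{\rm out}\|-1+\eta.\tag{6}$$
Thus Theorem 2 applies with $\gamma=1/2$. ∎

**Remark 1.** By (6), the corollary remains true if the constant $1/2$ in (1) is replaced by any fixed constant in $[1/2,1)$.

**Remark 2.** The lower bound also holds for targets whose oscillation does not shrink with $\varepsilon$. Fix a Lipschitz function $g$ that vanishes on $Q$ and takes the values $\pm2$ on $\Lambda_d$. Truncate $g+K^{-s}F_K$ to $[-1,1]$ and multiply by a small constant. The same rescaling now gives $\|O_{\rm out}\|\le K^s$ and $|b|\le\eta$, so Theorem 2 applies again.

## 4 Interpretation as a moving front

This section gives an informal account of the exponent and is not used in the proofs.

By (2), a stretch of $N$ uploads can perform about $\sqrt N$ steps before transverse coherence is lost. It can therefore write about $\sqrt N$ independent values of the target. Writing all $K^m$ values in one coherent stretch costs $K^{2m}$ copies.

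Shorter stretches are cheaper per value. However, the output must change sign across the level set $\{F=b\}$, and an input whose Bloch vector has dephased to zero cannot be repaired later. The circuit must therefore keep moving the front between finished and unfinished inputs. For a random level set, it must also describe where the front meets that set.

A front that divides the grid into comparable parts meets at least order $K^{m-1}$ cells. The best schedule thus has about $K$ stretches, each writing $K^{m-1}$ values, at a total cost of $K\,(K^{m-1})^2=K^{2m-1}$.

## 5 Discussion and outlook

For inputs of at least two qubits, we have determined the worst-case number of copies in the universality theorem of [8] up to logarithms, on every Hölder class with $0<s\le1$. The count refers to one run of the circuit. By (1), $O(1+(\operatorname{osc}F/\varepsilon)^2)$ runs estimate the output to accuracy $\varepsilon$ with constant confidence.

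The single-qubit case remains open between the exponents $5/s$ and $6/s$. Our slab construction uses auxiliary rotations whose cost is negligible for $m\ge15$ but not for $m=3$. We have also not optimized the logarithms, tracked the dependence of the constants on $n$, or treated higher smoothness.

Finally, Theorem 2 uses unitality and an offset $b$ inside the range of the target. It would be useful to know how much can be saved by general non-unital interactions, by much larger readout observables, or by a second signal qubit.

## Appendix A. Proof of Lemma 1

Let $\Pi$ project onto the $w$-plane. A step $R_i$ and its simulation $M_i$ satisfy
$$\|M_i\|\le1,\qquad M_i-R_i=\Pi(M_i-R_i)\Pi,\qquad\|M_i-R_i\|\le\delta_i.$$
Let $S_1',S_2'$ be the contributions to $S_1,S_2$ from steps before the cut. For such a step, let $v_i$ and $p_i$ be the ideal and actual Bloch vectors entering it. Then $|\Pi v_i|\le t_i$. The identity
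$$M_ip_i-R_iv_i=M_i(p_i-v_i)+(M_i-R_i)v_i$$
shows that the two trajectories stay within $S_1'$ of each other up to the cut. Their inner product starts at $1$, and step $i$ changes it by an amount of modulus
$$|R_iv_i\cdot(M_i-R_i)p_i|\le\delta_it_i(t_i+S_1').$$
So if $v'$ and $v'+d'$ are the ideal and actual vectors at the cut,
$$|d'|\le S_1',\qquad|v'\cdot d'|\le S_2'+(S_1')^2.$$

Now apply the transposes of the maps after the cut to $\mathbf e$, in reverse order. The same argument gives vectors $v''$ and $v''+d''$ that obey these bounds with the remaining contributions $S_1'',S_2''$. We have
$$z=(v'+d')\cdot(v''+d''),\qquad \mathbf e\cdot R\mathbf e=v'\cdot v'',\qquad |v'-v''|=\operatorname{tilt}(R).$$
Therefore
$$z-\mathbf e\cdot R\mathbf e=v'\cdot d'+v''\cdot d''+d'\cdot d''+(d'-d'')\cdot(v''-v').$$
Bounding the four terms proves the lemma. ∎

## Appendix B. Proof of Lemma 3

Assume $a>0$ and write $p=\sum_kc_ke^{\mathrm ik\cdot\lambda}$. Divide the frequencies into $(2B+1)^{r-1}$ lines $\ell$ parallel to the first axis, and put $p_\ell=\operatorname{Re}\sum_{k\in\ell}c_ke^{\mathrm ik\cdot\lambda}$. Parseval's identity in the other $r-1$ variables gives $\sum_\ell p_\ell(\lambda)^2\le a^2$ at every point. Parseval's identity in all variables and the Cauchy–Schwarz inequality give
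$$\sum_k|c_k|\le a(2B+1)^{r/2}=A(2B+1)^{r-1}.$$

Split each $p_\ell$ into the fewest equal parts of weight at most $A$. This yields at most $2(2B+1)^{r-1}$ pieces and does not increase the sum of squares. Add zero pieces until there are $N$, and order them uniformly at random.

Fix $\lambda$ and a window of $N'$ consecutive positions. The sum over the window is the sum of a sample drawn without replacement, and its mean has modulus at most $aN'/N$. By [19, Theorem 4], its exponential moments are at most those for sampling with replacement. Bernstein's tail bound then shows that it differs from its mean by more than
$$a\sqrt{2uN'/N}+2Au$$
with probability at most $2e^{-u}$.

A trigonometric polynomial $g$ of degree $B$ obeys Bernstein's derivative inequality $\|\partial_\alpha g\|_\infty\le B\|g\|_\infty$. Hence $|g|$ attains at least half its maximum on a fixed grid of $O(B^r)$ points. Take $u=C\log K$ with $C$ large. A union bound over this grid and the at most $N^2$ windows gives the required ordering. ∎

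## Appendix C. Proof of Proposition 1

Every use of (4) below has $\sum_i\|H_i\|\lesssim K^{-1/4}$. Each such use, and each Fourier truncation, has error $O(K^{-q/4})$. There are $O(K^C)$ of these approximations, where the exponent $C$ depends only on $n$. We fix $q=q(n)$ so large that their errors add up to $O(K^{-3})$.

**Reduction.** We construct a program with product within $O(K^{-3})$ of $R_y(\sum_j\tilde\varphi_j)$, where on $\Lambda_d$
$$|\tilde\varphi_j|\le a_j,\qquad|\tilde\varphi_j-\varphi_j|\le8^{-j}a_j.\tag{7}$$
The part that implements $\tilde\varphi_j$, called *level* $j$, will use $O(8^{-j}K^\mu\log K)$ uploads. For each input we find a cut with
$$S_1\lesssim\sum_j8^{-j}a_j+K^{-2}.\tag{8}$$
For (b) we keep only level $j$. Then (8) holds with that single term, and we also show
$$S_2\lesssim8^{-j}a_j^2+K^{-2}.\tag{9}$$

These estimates and Lemma 1 imply the proposition. For (a), use $S_2\le2S_1$, $S_1\lesssim1$, and $\operatorname{tilt}(R)\le2$. For (b), use $\operatorname{tilt}(R)\le a_j+O(K^{-3})$ and $|\cos\tilde\varphi_j-\cos\varphi_j|\le a_j|\tilde\varphi_j-\varphi_j|$.

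Throughout, $\sqrt K/2\le B_j\lesssim K/2^j$.

### C.1 Single-qubit inputs

Take $\tilde\varphi_j=\varphi_j$. Lemma 3 with $r=3$ gives $O(B_j^2)$ pieces of weight $O(a_jK^{-1/4})$, with partial sums $O(a_j\sqrt{\log K})$. Concatenate their programs from Lemma 2, taking the levels in the order $0,\dots,J$.

Level $j$ has $O(8^{-j}K^3)$ steps. Use $K^3\lceil\log K\rceil$ uploads per step. Then level $j$ has the required cost and total damping $O(8^{-j}/\log K)$.

Place the cut at the end. The tilt before any step of level $j$ is
$$O\Bigl(\sqrt{\log K}\sum_{i\le j}a_i+K^{-3}\Bigr).$$
Summation gives (8). When only level $j$ is kept, summing the squared tilts gives (9).

### C.2 Multi-qubit inputs

Here $m\ge15$ and $\mu\ge29$.

**Slabs.** Write $\lambda=(x,\lambda')$ with $x=\lambda_1$, and put $G_j=8^jK\le8K^{5/2}$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that vanishes outside $(-1,1)$ and satisfies $\sum_{l\in\mathbb Z}\chi(\cdot-l)=1$. Define
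$$\chi_{jl}(x)=\chi(G_jx-l),\qquad\tilde\varphi_j(\lambda)=\sum_{|l|\le G_j}\chi_{jl}(x)\,\varphi_j(l/G_j,\lambda').$$
Bernstein's derivative inequality gives $|\tilde\varphi_j-\varphi_j|\le a_jB_j/G_j$ for $|x|\le1$. This proves (7).

Apply Lemma 3 to $\varphi_j(l/G_j,\cdot)$ with $r=m-1$. Since $B_j^{m-2}\gtrsim K^3$, we may take $N$ divisible by $K^3$. The pieces have weight $O(a_jB_j^{-6})=O(a_jK^{-3})$. Divide them into $K^3$ consecutive groups of equal size, with sums $p_{jl\beta}(\lambda')$ for $0\le\beta<K^3$. By Lemma 3:

- every sum of consecutive pieces is $O(a_j\sqrt{\log K})$;
- every sum of consecutive pieces within one group is $O(a_j/K)$.

**Blocks.** For each $(j,l,\beta)$ we build a program, called a *block*, that approximates $R_y(\chi_{jl}\,p)$ with $p=p_{jl\beta}$. Put $\psi=\arccos(\chi_{jl}/2)$, so that
$$\Omega(\chi_{jl}\,p)=\Omega(e^{\mathrm i\psi}p)+\Omega(e^{-\mathrm i\psi}p).$$
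Apply (4) to these two terms. By (3), the result is a product of $O(1)$ factors
$$R_z(\pm\psi)\,R_y(\tau_vp)\,R_z(\mp\psi).$$

Implement each $R_y(\tau_vp)$ piece by piece, using Lemma 2. We call the resulting steps *main steps*. A block has $O(B_j^{m-1}/K^3)$ of them.

To implement $R_z(\pm\psi)$, note that $\psi-\pi/2=\psi_0(G_jx-l)$ for a fixed smooth function $\psi_0$ supported in $[-1,1]$. The $2\pi$-periodic extension of $\psi-\pi/2$ has Fourier coefficients
$$O\bigl(G_j^{-1}(1+|k|/G_j)^{-q-1}\bigr).$$
Truncation at degree $G_jK$ has error $O(K^{-q})$ and leaves a piece of weight $O(1)$. Divide this piece into $K$ equal parts and apply Lemma 2 to each. Then conjugate by a fixed rotation taking the $y$ axis to the $z$ axis, and restore the constant angle $\pi/2$. This takes $O(G_jK^2)$ steps, which we call *auxiliary steps*.

Consider the part of a block before, or after, one of its main steps. It consists of $O(1)$ complete programs for $z$-rotations, $O(1)$ runs of consecutive pieces from one group, and one segment of a program from Lemma 2. Its tilt is therefore
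$$O(a_j/K+K^{-3}).\tag{10}$$

**Cost.** Level $j$ has $O(G_jK^3)$ blocks. It thus has $O(G_j^2K^5)$ auxiliary steps, and all levels together have $O(K^{10})$. Use $K^{12}$ uploads for each auxiliary step. These steps then contribute $O(K^{-2})$ to both $S_1$ and $S_2$. They cost $O(K^{22})$ uploads, which is $O(8^{-j}K^\mu)$ for every $j\le J$.

Level $j$ has $O(G_jB_j^{m-1})=O(8^{-j}K^m)$ main steps. Use $K^{m-1}\lceil\log K\rceil$ uploads for each. This gives the required cost.

**Schedule.** Give block $(j,l,\beta)$ the time
$$T=\frac{l+\beta/K^3}{G_j}\in[-1,2].$$
Run the blocks of all levels in order of time, breaking ties arbitrarily. Rotations about the $y$ axis commute, so the product is within $O(K^{-3})$ of $R_y(\sum_j\tilde\varphi_j)$.

The times at level $j$ are equally spaced, with gap $1/(K^3G_j)\le K^{-4}$. Hence the main steps of level $j$ in a time interval of length $\Delta\ge K^{-4}$ have total damping
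$$O\bigl(\Delta\,8^{-j}K/\log K\bigr).\tag{11}$$

**Error.** Fix $\lambda=(x,\lambda')$ and cut after the last block whose time is at most $x$. At level $i$, at most two indices $l$ have $\chi_{il}(x)\ne0$. All blocks with these indices have times within $2/G_i$ of $x$.

Consider a main step before the cut, in a block of level $j$ and time $T$. If $T<x-2/G_i$, all completed blocks of level $i$ have target angle zero. Otherwise their target angles add up to $O(a_i\sqrt{\log K})$, because within each slab they comprise consecutive pieces. After the cut, the same reasoning applies to the blocks still to come. Together with (10), this bounds the tilt assigned to the step by a constant times
$$\frac{a_j}K+\sqrt{\log K}\sum_ia_i\,\mathbf 1\bigl[|T-x|\le2/G_i\bigr]+K^{-3}.\tag{12}$$

Apply (11) with $\Delta=3$ and with $\Delta=4/G_i\ge K^{-4}$. We obtain
$$S_1\lesssim\sum_j\frac{8^{-j}a_j}{\log K}+\sum_i\frac{a_iK}{G_i\sqrt{\log K}}+K^{-2},$$
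which implies (8). When only level $j$ is kept, squaring (12) gives
$$S_2\lesssim\frac{8^{-j}a_j^2}{K\log K}+\frac{8^{-j}a_j^2K}{G_j}+K^{-2},$$
which implies (9). ∎

## Appendix D. Proof of Theorem 1

We use Jackson's theorem [20, Chapter 5]. If a real $2\pi$-periodic function on $\mathbb R^m$ has all derivatives of order $r$ bounded by $M$, it is uniformly within $C_{m,r}MB^{-r}$ of a real trigonometric polynomial of degree $B$. For $r=1$, a Lipschitz bound suffices.

**Normalization.** Constant targets are trivial. Otherwise, absorb an affine change of $F$ into the readout, so that $\min F=-1$ and $\max F=1$. We must approximate $F$ by the final $z$-coordinate.

Put $\varepsilon=\omega_F(1/K)$. Convexity of $\Lambda_d$ gives $\omega_F(t)\le\lceil Kt\rceil\varepsilon$. Taking $t=2$ shows that $\varepsilon\ge1/K$. If $\varepsilon\ge1$, the empty circuit suffices, so assume $\varepsilon<1$.

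Let $\operatorname{dist}$ be the maximum-norm distance on $(\mathbb R/2\pi\mathbb Z)^m$. It agrees with the usual distance on $[-1,1]^m$. The function
$$f(\lambda)=\min\Bigl\{1,\ \min_{\lambda'\in\Lambda_d}\bigl(F(\lambda')+K\varepsilon\operatorname{dist}(\lambda,\lambda')\bigr)\Bigr\}$$
is periodic and $K\varepsilon$-Lipschitz, takes values in $[-1,1]$, and is within $\varepsilon$ of $F$ on $\Lambda_d$. Define $\varphi$ and $u$ by (5). Both are $O(K\varepsilon)$-Lipschitz.

Put $\varepsilon_j=4^j\varepsilon$, and let $J$ be the least index with $\varepsilon_J\ge1$. Then $\varepsilon_J<4$ and $4^J\le4K$.

**The factor $\cos\varphi$.** Choose polynomials $P_j$ of degree $B_j$ with $\|P_j-\varphi\|_\infty\lesssim2^j\varepsilon$. Put $\varphi_j=P_j-P_{j+1}$ for $j<J$, and $\varphi_J=P_J$. Then $\|\varphi_j\|_\infty\lesssim\varepsilon_j$ and $\sum_j\varphi_j=P_0$. Since $\sum_j8^{-j}\varepsilon_j\le2\varepsilon$, Proposition 1(a) gives a circuit with $z=\cos\varphi+O(\varepsilon)$.

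**The factor $e^{-u}$.** We write $u$, up to $O(\varepsilon)$, as a sum of nonnegative terms with smooth square roots. Convolve $u$ with a smooth probability density of radius $c4^j/K$, where $c$ is a small constant. The result $u_j$ satisfies $\|u_j-u\|_\infty\le\varepsilon_j/10$. In the rescaled variable $K\lambda/4^j$, the derivatives of $u_j/\varepsilon_j$ of orders $1,2,3$ are $O(1)$.

Fix a smooth $\xi:\mathbb R\to[0,\infty)$ with $\xi(t)^2\le(t-1)_+$ everywhere and equality for $t\ge2$. The derivatives of $\xi$ and $\xi^2$ of orders $1,2,3$ are bounded. Put $v_j=\varepsilon_j\,\xi(u_j/\varepsilon_j)^2$. Then
$$(u-2.1\varepsilon_j)_+\le v_j\le(u-0.9\varepsilon_j)_+.\tag{13}$$
In particular $v_0=u+O(\varepsilon)$. Also $v_J=0$, since $u\le\log(\pi/2)<0.9$.

For $j<J$, let $D_j=(v_j-v_{j+1})/\varepsilon_j$. Its derivatives of orders $1,2,3$ in the rescaled variable are $O(1)$. By (13), $D_j\le7.5$ everywhere, and:

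- on the open set $\{u<3.6\varepsilon_j\}$ we have $v_{j+1}=0$, so $\sqrt{D_j}=\xi(u_j/\varepsilon_j)$;
- on the open set $\{u>3\varepsilon_j\}$ we have $D_j\ge0.9$.

These two sets cover the torus. Hence $\sqrt{D_j}$ is smooth, and its rescaled derivatives of orders $0$ to $3$ are $O(1)$.

The function
$$g(t)=2\arcsin\Bigl(t\sqrt{(1-e^{-t^2})/(2t^2)}\Bigr)$$
is smooth on $\mathbb R$, with $g(0)=0$ and $\cos g(t)=e^{-t^2}$. Put $\theta_j=g(\sqrt{\varepsilon_jD_j})$. Then
$$\prod_{j<J}\cos\theta_j=e^{-v_0}=e^{-u}+O(\varepsilon).$$
Moreover $\|\theta_j\|_\infty\lesssim\sqrt{\varepsilon_j}$, and the third derivatives of $\theta_j$ in $\lambda$ are $O(\sqrt{\varepsilon_j}\,(K/4^j)^3)$.

By Jackson's theorem, $\theta_j$ is within $O(8^{-j}\sqrt{\varepsilon_j})$ of a polynomial of degree $B_j$. Their cosines differ by $O(8^{-j}\varepsilon_j)$. Proposition 1(b), with $a_j\lesssim\sqrt{\varepsilon_j}$, therefore gives a circuit with $O(8^{-j}K^\mu\log K)$ uploads and
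$$z=\cos\theta_j+O(2^{-j}\varepsilon+K^{-2}).$$

**Multiplication.** Choose anticommuting $W_\alpha$ and $W_{\alpha'}$. On $\Lambda_d$ we have $\lambda_\alpha^2+\lambda_{\alpha'}^2\le1$. By (2) with $\theta=\pi/2$, two uploads fix $z$ and multiply $w$ by $-\lambda_\alpha\lambda_{\alpha'}$, which has modulus at most $1/2$. Thus $O(\log K)$ uploads implement the projection $\mathbf e\mathbf e^{\mathsf T}$ to within $K^{-3}$.

Concatenate the $J+1$ circuits above, with this approximate projection between consecutive ones. All the maps are linear contractions of $\mathbb R^3$. So the final $z$-coordinate is within $JK^{-3}$ of the product of the individual ones. All factors lie in $[-1,1]$, so their errors add, and
$$z=e^{-u}\cos\varphi+O\bigl(\varepsilon+(J+1)K^{-2}\bigr)=F+O(\varepsilon).$$
The total number of uploads is $O(K^\mu\log K)$. ∎

## Appendix E. Proof of Theorem 2

Put $\zeta=\eta/K$ and $\kappa_*=32\log(10/\zeta)\lesssim\log K$. Singular values are written $\sigma_1\ge\sigma_2\ge\sigma_3$.

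### E.1 The defect of a layer

A unital layer acts on Bloch vectors by a matrix $M(\lambda)$ that is affine in $\lambda$. Every unital qubit channel is a mixture of unitary channels [21], so $M(\lambda)$ lies in the convex hull of $\mathrm{SO}(3)$ for $\lambda\in\Lambda_d$. Define $\kappa(\lambda)=3-\|M(\lambda)\|_{\rm F}^2$, using the Frobenius norm. Call $\kappa=\kappa(0)\in[0,3]$ the *defect* of the layer. We claim that
$$\|\partial_\alpha M\|\le\sqrt\kappa,\qquad\sigma_2(M(\lambda))\le e^{-\kappa/16}\quad(\lambda\in Q).\tag{14}$$

For the first bound, evaluate $M$ at the $\alpha$th coordinate unit vector and at its negative. The parallelogram identity gives $\|M(0)\|_{\rm F}^2+\|\partial_\alpha M\|_{\rm F}^2\le3$.

For the second, every rotation has trace at least $-1$. Applying this to $R\operatorname{diag}(-1,-1,1)$ gives $R_{11}+R_{22}-R_{33}\le1$ for all $R\in\mathrm{SO}(3)$, and hence on the convex hull. Rotations on both sides bring $M(\lambda)$ to $\operatorname{diag}(\sigma_1,\sigma_2,\pm\sigma_3)$. This yields the known inequality $\sigma_1+\sigma_2\le1+\sigma_3$ [22]. Consequently
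$$\kappa(\lambda)\le2\sum_i(1-\sigma_i)\le8(1-\sigma_2).$$
The function $\kappa(\cdot)$ is concave and nonnegative on $\Lambda_d$, and $2Q\subset\Lambda_d$. So $\kappa(\lambda)\ge\kappa/2$ on $Q$, which proves (14).

### E.2 Covering products of small defect

Let $1\le N\le K^{2m}$. Consider all products of $N$ unital layers with total defect at most $2\kappa_*+6$. We claim that they can be approximated uniformly on $Q$, to within $\zeta/4$, by a finite family $\mathcal N_N$ of matrix functions with
$$\log|\mathcal N_N|\le H_N:=C\sqrt N\,(\log K)^{m+3/2}.\tag{15}$$

By Cauchy–Schwarz, the defects satisfy $\sum_i\sqrt{\kappa_i}\lesssim\sqrt{N\log K}$. Group consecutive layers greedily so that $\sum\sqrt{\kappa_i}\le3$ in each group. After padding with identities, there are $N_*\lesssim\sqrt{N\log K}$ groups, where $N_*$ depends only on $N$ and $K$.

The product within a group is a matrix polynomial in $\lambda$. By (14), its norm on the complex unit polydisc is at most $\prod_i(1+m\sqrt{\kappa_i})\le e^{3m}$. Cauchy's estimate bounds each Taylor coefficient by $e^{3m}$. There are at most $m^k$ monomials of total degree $k$, each at most $(2m)^{-k}$ on $Q$. So the terms of degree above $D$ contribute at most $e^{3m}2^{-D}$ there.

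A group can therefore be specified to accuracy $\zeta/(10N_*)$ by $O(\log^mK)$ coefficients of $O(\log K)$ bits each. The exact group products are contractions on $Q$. Multiplying the approximations thus gives error at most
$$\bigl(1+\zeta/(10N_*)\bigr)^{N_*}-1\le\zeta/4.$$
Counting the bits proves (15).

### E.3 The target

Use coordinates $y=2mK\lambda$, in which $Q$ consists of $K^m$ closed unit cubes, called *cells*. Let $\Gamma_+$ be the union of the axis-parallel lines through the points of $(\frac14,\dots,\frac14)+\mathbb Z^m$. Define $\Gamma_-$ in the same way with $\frac34$. Since $m\ge3$, these sets are at distance at least $1/2$. Fix a Lipschitz function $\Phi(y)$ equal to $\pm2$ on $\Gamma_\pm$.

Assign independent uniform values in $[-1,1]$ to the points of $\mathbb Z^m$, and let $\Xi$ be their multilinear interpolation. Let $F_K$ be $\Phi+\Xi$ truncated to $[-1,1]$. It is $O(K)$-Lipschitz in $\lambda$ and equals $\pm1$ on $\Gamma_\pm$.

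For $b'\in\eta\mathbb Z$ with $|b'|\le1-\gamma$, define the band
$$Z_{b'}=\{\lambda\in Q:|F_K(\lambda)-b'|\le3\eta\}.$$
The truncation is inactive on this band, because $3\eta<\gamma$. At any fixed point, some vertex has interpolation weight at least $2^{-m}$, so $\Xi$ has density at most $2^{m-1}$ there. The point therefore lies in $Z_{b'}$ with probability at most $3\cdot2^m\eta\le1/3$.

If a fixed set meets $k$ cells, it meets at least $k/2^m$ cells whose indices agree modulo $2$. These cells have disjoint vertex sets. By independence, the set is contained in $Z_{b'}$ with probability at most $e^{-k/2^m}$.

Apply this to the sets $\{\lambda\in Q:\|\hat T(\lambda)\|<3\zeta/4\}$, for $\hat T\in\mathcal N_N$, that meet at least
$$2^m\bigl(H_N+\log(6K^{2m}/\eta)\bigr)$$
cells. There are at most $3/\eta$ values of $b'$ and $K^{2m}$ values of $N$. By a union bound, the probability that any such set lies in a band is at most $1/2$. We may therefore fix $F_K$ so that the following holds.

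> **(P)** If $N\le K^{2m}$, $\hat T\in\mathcal N_N$, and $\{\|\hat T\|<3\zeta/4\}$ lies in some band $Z_{b'}$, then this set meets $O(H_N)$ cells.

### E.4 Blocks and bad cells

Take a circuit as in the theorem. It has $L\ge1$ and $O_{\rm out}\ne0$, because $h$ is not constant. We may assume $L+2\le K^{2m}$. Absorb the single-qubit gates into the layers, and write $O_{\rm out}=\sum_io_i\sigma^{(i)}$, so that $|\mathbf o|=\|O_{\rm out}\|$.

Add a first layer $\mathbf e\mathbf e^{\mathsf T}$ and a last layer $\mathbf e\,\mathbf o^{\mathsf T}/|\mathbf o|$. Both are unital, have rank one, and have defect $2$. Divide the layers into consecutive blocks with products $P_0,\dots,P_G$, as follows:

- $P_0$ is the added first layer;
- each middle block has total defect in $[\kappa_*,\kappa_*+3]$;
- $P_G$ consists of the remaining original layers, of total defect less than $\kappa_*$, followed by the added last layer.

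The quantity $\sigma_1\sigma_2$ is submultiplicative, being the norm of the second exterior power. So (14) gives, on $Q$,
$$\sigma_2(P_j)\le e^{-\kappa_*/32}=\zeta/10\tag{16}$$
for the middle blocks. The end blocks satisfy (16) because their rank is at most one.

Put $r_j=P_j\cdots P_0\,\mathbf e$ and $S=\{\lambda\in Q:|F_K-b|\ge2\eta\}$. The set $S$ contains $\Gamma_\pm\cap Q$. Since $r_G=(h-b)\,\mathbf e/|\mathbf o|$ and all layers are contractions,
$$|r_j|\ge\zeta\quad\text{on }S,\qquad0\le j\le G.\tag{17}$$

For $0\le j<G$, let $T_j=P_{j+1}P_j$, and let $N_j$ be its number of layers. Call a cell *$j$-good* if $\|T_j\|\ge\zeta/2$ throughout it, and *$j$-bad* otherwise. Let $k_j$ be the number of $j$-bad cells.

Choose $\hat T\in\mathcal N_{N_j}$ within $\zeta/4$ of $T_j$. The set $\{\|\hat T\|<3\zeta/4\}$ meets every $j$-bad cell. It avoids $S$, because (17) gives $\|T_j\|\ge\zeta$ there. Hence it lies in $Z_{b'}$, where $b'$ is $b$ rounded toward zero to a multiple of $\eta$. Property (P) gives $k_j\lesssim H_{N_j}$. Since $\sum_jN_j\le2(L+2)$, we conclude that
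$$\sum_{j<G}k_j^2\lesssim L\,(\log K)^{2m+3}.\tag{18}$$

### E.5 A sign carried by the good cells

We now follow the leading singular directions of nearly rank-one matrices, as in the avalanche principle of [23].

Suppose that $\|P_j\|\ge\zeta/2$ on a convex subset of $Q$. By (16), the top singular value is simple there, so the top left singular line varies continuously. The set is simply connected, so this line has a continuous unit vector $u_j$, unique up to a global sign. It satisfies
$$\|P_j-u_ju_j^{\mathsf T}P_j\|\le\zeta/10,\qquad|r_j-(u_j\cdot r_j)u_j|\le\zeta/10.\tag{19}$$
By (17), $|u_j\cdot r_j|\ge9\zeta/10$ at points of $S$.

In a cell $C$, let $p_+$ and $p_-$ be the points with all local coordinates equal to $\frac14$ and $\frac34$, respectively. If $\|P_j\|\ge\zeta/2$ on $C$, define
$$s_j(C)=\operatorname{sign}\bigl[(u_j\cdot r_j)(p_+)\,(u_j\cdot r_j)(p_-)\bigr].$$
This does not depend on the global sign of $u_j$. On a $j$-good cell, both $s_j$ and $s_{j+1}$ are defined. These signs have three properties.

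*(i) If two $j$-good cells share a face, they have the same $s_j$.*

Choose $u_j$ continuously on their union, which is convex. The segment joining their two points $p_+$ lies in $\Gamma_+\cap Q\subset S$, so $u_j\cdot r_j$ keeps its sign along it. The same holds for the points $p_-$.

*(ii) If $C$ is $j$-good, then $s_j(C)=s_{j+1}(C)$.*

Put $c=u_{j+1}\cdot P_{j+1}u_j$, a continuous function on $C$. By (19), $T_j$ is within $\zeta/5$ of $c\,u_{j+1}u_j^{\mathsf T}P_j$. Hence $|c|\ge\zeta/2-\zeta/5>0$, and $c$ has constant sign on $C$. Also by (19),
$$|u_{j+1}\cdot r_{j+1}-c\,(u_j\cdot r_j)|\le\zeta/10.$$
At $p_\pm$ the first term has modulus at least $9\zeta/10$, so the two terms have the same sign. Multiplying the relations at $p_+$ and $p_-$ proves (ii).

*(iii) Wherever they are defined, $s_0=1$ and $s_G=-1$.*

We may take $u_0=u_G=\mathbf e$. We have $r_0=\mathbf e$, whereas $h-b$ is positive at $p_+$ and negative at $p_-$.

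### E.6 Isoperimetry

For $j<G$, let $\mathcal D_j$ be the set of $j$-good cells with $s_j=-1$. Let $\mathcal D_G$ be the set of all cells, and put $k_G=0$. Write $x_j=|\mathcal D_j|/K^m$. By (ii) and (iii),
$$x_0=0,\qquad x_G=1,\qquad|x_{j+1}-x_j|\le(k_j+k_{j+1})K^{-m}.\tag{20}$$

Regard the cells as the vertices of a grid graph. By (i), every edge leaving $\mathcal D_j$ ends at a $j$-bad cell. So there are at most $2mk_j$ such edges.

We bound this number from below by the canonical path method [24]. Join each ordered pair of cells by the path that corrects their coordinates one after another. Each edge lies on at most $K^{m+1}$ of these paths, and every path from $\mathcal D_j$ to its complement uses an edge leaving $\mathcal D_j$. Therefore
$$x_j(1-x_j)\le2m\,k_jK^{1-m}.\tag{21}$$

The function $x(1-x)$ is $1$-Lipschitz on $[0,1]$. So (20) and (21) give
$$\frac16=\sum_{j<G}\int_{x_j}^{x_{j+1}}x(1-x)\,dx\le\sum_{j<G}|x_{j+1}-x_j|\bigl(x_j(1-x_j)+|x_{j+1}-x_j|\bigr)\lesssim K^{1-2m}\sum_{j<G}k_j^2.$$
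Combining this with (18) yields $L\gtrsim K^{2m-1}/(\log K)^{2m+3}$. ∎
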